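\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hR}{\widehat{\R}}
\newcommand{\hd}{\widehat{\dd}}
\newcommand{\he}{\widehat{\ee}}
\newcommand{\KL}{\mathrm{KL}(\rho\|\pi)}
\newcommand{\dis}{\mathrm{dis}_\rho}
\newcommand{\hdis}{\widehat{\mathrm{dis}}_\rho}

\title{One Inequality for Both PAC-Bayesian\\ Domain Adaptation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Germain, Habrard, Laviolette and Morvant bound the target risk of a Gibbs
classifier in two ways, and turn each bound into a guarantee based on samples.
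Their derivation applies a PAC-Bayesian theorem to five losses and takes three
union bounds. We give a short, self-contained proof of both bounds and both
guarantees. The source disagreement cancels out of the first bound, so it need
never be estimated. Both guarantees then follow from one inequality about two
independent binomial counts, with no union bound. Every value of the original
hyperparameters is covered, and the constants improve. We also show that the
second bound, stated for a divergence of any order $q>0$, holds in general only
for $q\ge1$.
\end{abstract}

\section{Introduction}

Suppose that a diagnostic rule is trained on the records of one hospital and
then used in another. The patients differ, and their correct diagnoses are not
yet known. We would still like to say how often the rule will be wrong. This is
the problem of \emph{unsupervised domain adaptation}: labels come from a
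\emph{source} distribution, while performance is measured on a \emph{target}
distribution.

\subsection{Approaches to Bounding the Target Risk}

One family of results adds a distance between the domains to the source
risk~\cite{bendavid,mmr-colt}. Another multiplies a power of the source risk by
a moment of the density ratio~\cite{mmr-uai}. Germain et al.~\cite{ghlm},
building on their conference papers~\cite{pbda,dalc}, give a PAC-Bayesian result
of each kind. Each has a population form (their Theorems~4 and~5) and a final,
sample-based form (their Theorems~7 and~8), from which they derive the
algorithms \textsc{pbda} and \textsc{dalc}. We prove all four statements. The
population forms already have short proofs. Most of the work lies in reaching
the sample-based forms, and that is the part we simplify substantially.

\subsection{A Common Standpoint}

The first bound involves the source risk and the voters' disagreement on each
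domain. It is natural to estimate these terms as they stand. Doing so requires
two-sided control of a difference between the domains, in addition to a bound on
the risk.

However, the source risk already contains the source disagreement, and the two
occurrences cancel before absolute values are taken. What remains is the target
disagreement and the source joint error, which are the two terms of the second
bound. The same cancellation holds exactly on the samples. We can therefore
cancel, estimate what remains, and undo the cancellation on the empirical side.

\subsection{Paper Structure and Contributions}

\begin{itemize}
\item Section~\ref{sec:pop} proves the two population bounds and corrects the
range of $q$ in the second.
\item Section~\ref{sec:gen} proves one PAC-Bayesian inequality
(Theorem~\ref{th:main}). Two choices of its parameters give sharper forms of the
two guarantees (Theorems~\ref{th:first} and~\ref{th:second}).
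\end{itemize}
Section~\ref{sec:related} first recalls the statements and credits the ideas we
borrow, and Section~\ref{sec:concl} concludes. No result from the PAC-Bayesian
or domain adaptation literature is assumed. The textbook facts we use are listed
in Appendix~\ref{app:tools}.

\section{Related Works}\label{sec:related}

\subsection{Notations and Setting}

Let $\cS$ and $\cT$ be distributions on $X\times Y$, where $Y=\{-1,+1\}$. Let
$\cH$ be a set of voters $h:X\to Y$, with $(h,x)\mapsto h(x)$ measurable. Given
a distribution $\rho$ on $\cH$ and a distribution $\cD$ on $X\times Y$, write
$\Pr_\cD$ and $\mathbf{E}_\cD$ for probability and expectation over independent
draws $h\sim\rho$, $h'\sim\rho$ and $(x,y)\sim\cD$. The \emph{Gibbs risk},
\emph{disagreement} and \emph{joint error} are
\begin{gather*}
\R_\cD(\rho)={\Pr}_\cD\big(h(x)\ne y\big),\qquad
\dd_\cD(\rho)={\Pr}_\cD\big(h(x)\ne h'(x)\big),\\
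\ee_\cD(\rho)={\Pr}_\cD\big(h(x)\ne y,\ h'(x)\ne y\big).
\end{gather*}
We usually omit the argument $\rho$. As in~\cite[Section~5]{ghlm}, we observe
$(S,T)\sim\cS^{m_s}\times\cT_X^{m_t}$, where $\cT_X$ is the marginal of $\cT$ on
$X$. The same quantities for the empirical distributions of $S$ and $T$ are
written $\hR_S$, $\hd_S$, $\he_S$ and $\hd_T$. The last one needs no labels. Set
\[
\dis=|\dd_\cT-\dd_\cS|,\qquad \hdis=|\hd_T-\hd_S|,\qquad
\lambda_\rho=|\ee_\cT-\ee_\cS|.
\]
For a prior $\pi$ on $\cH$, chosen before seeing the samples,
$\KL=\mathbf{E}_{\rho}\ln\frac{d\rho}{d\pi}$. It is $+\infty$ if the density
does not exist.

The second bound uses a density ratio on the source support. To make this
precise, fix any measurable set $U$ with $\cS(U)=1$ on which $\cT$ has a density
$r$ with respect to $\cS$. The Lebesgue decomposition always provides such a
set. Define
\[
\beta_q=\big(\mathbf{E}_\cS\,r^q\big)^{1/q},\qquad
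\beta_\infty=\operatorname{ess\,sup}_\cS r,\qquad
\eta=\sup_{h\in\cH}\cT\big\{(x,y)\notin U:\ h(x)\ne y\big\}.
\]
Thus $\eta$ is the target mass outside $U$ times the worst conditional risk
there, which is the term $\eta_{\cT\setminus\cS}$ of~\cite{ghlm}. Finally, put
$\kappa(t)=t/(1-\exp(-t))$ for $t>0$.

\subsection{The Results of Germain et al.}

Theorems~4 and~5 of~\cite{ghlm} are Theorems~\ref{th:add} and~\ref{th:mult}
below. Their Theorems~7 and~8 assert that, for any $\delta\in(0,1]$, each of the
following holds with probability at least $1-\delta$, simultaneously for all
$\rho$. For $m_s=m_t=m$ and any $\omega,a>0$, with $\omega'=\kappa(\omega)$ and
$a'=\kappa(2a)$,
\begin{equation}\label{eq:old1}
\R_\cT\le\omega'\,\hR_S+\frac{a'}2\,\hdis+\lambda_\rho+\frac{a'-1}2
+\Big(\frac{\omega'}\omega+\frac{a'}a\Big)\frac{\KL+\ln\frac3\delta}{m}.
\end{equation}
For any $m_s,m_t$ and any $b,c>0$, with $b'=\kappa(b)\beta_\infty$ and
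$c'=\kappa(c)$,
\begin{equation}\label{eq:old2}
\R_\cT\le\frac{c'}2\,\hd_T+b'\,\he_S+\eta
+\Big(\frac{c'}{m_tc}+\frac{b'}{m_sb}\Big)\Big(2\,\KL+\ln\frac2\delta\Big).
\end{equation}

\subsection{Earlier Proofs and Borrowed Ideas}

Later accounts~\cite{survey,sicilia,breitholtz} quote one or both of these
guarantees from Germain et al. Huang et al.~\cite[Theorem~2]{huang} reprove a
variant of~\eqref{eq:old1} in which $\dis$ is left unestimated. We know of no
earlier derivation of~\eqref{eq:old1} that avoids estimating the source
disagreement.

Our ingredients are known. The decomposition~\eqref{eq:dec} and the PAC-Bayesian
treatment of pairs of voters come from Lacasse et al.~\cite{lacasse}, and are
developed in~\cite{risk}. These works also bound disagreement and joint error
together on a single labeled sample. The density ratio estimate in
Theorem~\ref{th:mult} is of the kind used by Mansour et al.~\cite{mmr-uai}. The
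binomial exponential moment is Catoni's~\cite{catoni}, and our Jensen step is
the usual proof of the Donsker--Varadhan inequality (see, e.g.,
\cite{alquier} for its role in this theory). Catoni~\cite{catoni} remarks that
one can combine exponential moments instead of taking union bounds, and
Gr\"unwald et al.~\cite[Proposition~7 and Remark~10]{esi} develop this
systematically.

At the population level, the cancellation is implicit in the comparison of the
two bounds in~\cite[Section~4.3]{ghlm}. Our contribution is to use it on both
sides of the estimation step, and to show that this recovers~\eqref{eq:old1} for
every $\omega$ and $a$.

\section{The Two Domain Adaptation Bounds}\label{sec:pop}

When $h$ errs, either $h'$ errs too or $h$ errs alone. With two labels, the
voters disagree precisely when one of them errs alone, and by symmetry each is
equally likely to be that one. Hence
\begin{equation}\label{eq:dec}
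\R_\cD=\tfrac12\dd_\cD+\ee_\cD
\end{equation}
for every distribution $\cD$, including an empirical one. Applied to $\cS$ and
to $S$, this gives the cancellation:
\begin{equation}\label{eq:cancel}
\tfrac12\dd_\cT+\ee_\cS=\R_\cS+\tfrac12(\dd_\cT-\dd_\cS),
\qquad
\tfrac12\hd_T+\he_S=\hR_S+\tfrac12(\hd_T-\hd_S).
\end{equation}

\subsection{The Additive Bound}

\begin{theorem}[{\cite[Theorem 4]{ghlm}}]\label{th:add}
For every $\rho$ on $\cH$,
\[
\R_\cT\ \le\ \tfrac12\dd_\cT+\ee_\cS+\lambda_\rho
\ \le\ \R_\cS+\tfrac12\dis+\lambda_\rho.
\]
\end{theorem}
\begin{proof}
The first inequality is~\eqref{eq:dec} with $\ee_\cT\le\ee_\cS+\lambda_\rho$.
The second follows from~\eqref{eq:cancel}.
\end{proof}

Germain et al.\ state the inequality between the outer expressions. We shall
estimate the middle one.

\subsection{The Multiplicative Bound}

\begin{theorem}[{\cite[Theorem 5]{ghlm}}]\label{th:mult}
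For every $q\in[1,\infty]$ and every $\rho$ on $\cH$,
\[
\R_\cT\ \le\ \tfrac12\dd_\cT+\beta_q\,\ee_\cS^{\,1-1/q}+\eta.
\]
\end{theorem}
\begin{proof}
Let $A$ be the event that both voters err. Its target probability is at most
$\eta$ outside $U$, since $h$ errs on $A$, and is
$\mathbf{E}_\cS[r\mathbf 1_A]$ inside $U$. The latter vanishes if $\ee_\cS=0$,
and is always at most $\beta_\infty\ee_\cS$. For $\ee_\cS>0$ and finite $q$,
Jensen's inequality gives
\[
\mathbf{E}_\cS[r\mathbf 1_A]
=\ee_\cS\,\mathbf{E}_\cS[r\mid A]
\le\ee_\cS\,\big(\mathbf{E}_\cS[r^q\mid A]\big)^{1/q}
\le\ee_\cS\,\big(\beta_q^q/\ee_\cS\big)^{1/q}.
\]
So $\ee_\cT\le\beta_q\ee_\cS^{\,1-1/q}+\eta$, and we conclude
by~\eqref{eq:dec}.
\end{proof}

\paragraph{On the range of $q$.}
The statement in~\cite{ghlm} allows every $q>0$, but its proof uses H\"older's
inequality, which requires $q\ge1$. The statement is false for each $q\in(0,1)$.
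Take two inputs, both labeled $+1$, and the single voter $h\equiv-1$. Let $\cS$
be uniform on the two examples, and let $\cT$ be concentrated on one of them.
Then $\R_\cT=\ee_\cS=1$ and $\dd_\cT=\eta=0$, while $\beta_q=2^{1-1/q}<1$.
Theorem~\ref{th:mult} therefore covers the whole valid range.

\section{PAC-Bayesian Generalization Guarantees}\label{sec:gen}

Both bounds now call for an estimate of $\frac12\dd_\cT+\beta\,\ee_\cS$, with
$\beta=1$ for the first and $\beta=\beta_\infty$ for the second. To state it,
define on $[0,1)$
\[
\psi(u)=\frac{-\ln(1-u)}u=1+\frac u2+\frac{u^2}3+\cdots,\qquad \psi(0)=1.
\]
The series shows that $\psi$ is increasing and convex. Note also that
$\psi(1-\exp(-t))=\kappa(t)$.

\subsection{One Inequality for Both Samples}

\begin{theorem}\label{th:main}
Let $\delta\in(0,1]$, $\beta\ge0$ and $M>0$, and suppose that
$u=\frac{\beta}{Mm_s}$ and $v=\frac1{2Mm_t}$ are less than~$1$. With probability
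at least $1-\delta$ over $(S,T)$, every $\rho$ on $\cH$ satisfies
\[
\tfrac12\dd_\cT+\beta\,\ee_\cS\ \le\
\tfrac12\psi(v)\,\hd_T+\beta\,\psi(u)\,\he_S
+M\Big(2\,\KL+\ln\frac1\delta\Big).
\]
\end{theorem}
\begin{proof}
Fix a pair $(h,h')$. Let $J$ count the examples of $S$ on which both voters err,
and let $K$ count the points of $T$ on which they disagree. These are
independent binomial variables. Call their success probabilities $p_s(h,h')$ and
$p_t(h,h')$, and set
\[
W(h,h')=(1-u)^{J}\,(1-v)^{K}\,\exp(m_sup_s+m_tvp_t).
\]
By the binomial generating function and $(1-z)\exp(z)\le1$,
\[
\E_{S,T}W=\big[(1-up_s)\exp(up_s)\big]^{m_s}\,
\big[(1-vp_t)\exp(vp_t)\big]^{m_t}\le1.
\]
Average over $(h,h')\sim\pi^2$ and apply Markov's inequality. With probability
at least $1-\delta$, we get $\mathbf{E}_{\pi^2}W\le1/\delta$. This event does
not involve $\rho$.

On this event, take any $\rho$ with $\KL<\infty$, the other case being trivial,
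and let $f=d\rho/d\pi$. Jensen's inequality gives
\[
\E_{\rho^2}\ln W-2\,\KL
=\E_{\rho^2}\ln\frac{W(h,h')}{f(h)f(h')}
\le\ln\E_{\rho^2}\frac{W(h,h')}{f(h)f(h')}
\le\ln\E_{\pi^2}W\le\ln\frac1\delta.
\]
Under $\rho^2$, the means of $p_s$, $p_t$, $J$ and $K$ are $\ee_\cS$,
$\dd_\cT$, $m_s\he_S$ and $m_t\hd_T$. Therefore
\[
M\E_{\rho^2}\ln W
=\beta\big(\ee_\cS-\psi(u)\,\he_S\big)
+\tfrac12\big(\dd_\cT-\psi(v)\,\hd_T\big),
\]
and the claim follows.
\end{proof}

This is the only probabilistic argument about the samples. It remains to choose
$\beta$ and $M$.

\subsection{The Two Guarantees}

\begin{theorem}\label{th:first}
Let $m_s=m_t=m$, $\delta\in(0,1]$ and $\omega,a>0$. Put
$\omega'=\kappa(\omega)$ and $a'=\kappa(2a)$. With probability at least
$1-\delta$, every $\rho$ on $\cH$ satisfies
\[
\R_\cT\le\frac{1+\omega'}2\,\hR_S+\frac12\,\hdis+\lambda_\rho+\frac{a'-1}2
+\Big(\frac{\omega'}\omega+\frac{a'}a\Big)\frac{\KL+\frac12\ln\frac1\delta}{m}.
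\]
Since $\omega',a'\ge1$, this implies~\eqref{eq:old1} term by term.
\end{theorem}
\begin{proof}
Let $s=1-\exp(-\omega)$ and $t=1-\exp(-2a)$, so that $\psi(s)=\omega'$ and
$\psi(t)=a'$. Apply Theorem~\ref{th:main} with $\beta=1$ and
\[
M=\frac1{2m}\Big(\frac{\omega'}\omega+\frac{a'}a\Big)
=\frac1{2m}\Big(\frac1s+\frac2t\Big).
\]
Then $u=2/(\frac1s+\frac2t)$ is the harmonic mean of $s$ and $\frac t2$, so
$u\le\frac s2+\frac t4<1$. Also $v=1/(\frac1s+\frac2t)\le\frac t2$. As $\psi-1$
is increasing, convex and zero at the origin,
\[
\psi(u)-1\le\frac{\omega'-1}2+\frac{a'-1}4,
\qquad
\psi(v)-1\le\frac{a'-1}2.
\]
Consequently,
\begin{align*}
\tfrac12\psi(v)\,\hd_T+\psi(u)\,\he_S
&\le\big(\tfrac12\hd_T+\he_S\big)+\frac{\omega'-1}2\,\he_S
+\frac{a'-1}4\big(\hd_T+\he_S\big)\\
&\le\big(\hR_S+\tfrac12\hdis\big)+\frac{\omega'-1}2\,\hR_S+\frac{a'-1}2,
\end{align*}
by~\eqref{eq:cancel}, $\he_S\le\hR_S$ and $\hd_T+\he_S\le2$. The first
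inequality of Theorem~\ref{th:add} completes the proof.
\end{proof}

For the second guarantee we may assume $\beta_\infty<\infty$, since
otherwise~\eqref{eq:old2} is vacuous.

\begin{theorem}\label{th:second}
Let $\delta\in(0,1]$ and $b,c>0$. Put $b'=\kappa(b)\beta_\infty$ and
$c'=\kappa(c)$. With probability at least $1-\delta$, every $\rho$ on $\cH$
satisfies
\[
\R_\cT\le\frac{c'}2\,\hd_T+b'\,\he_S+\eta
+\max\Big\{\frac{c'}{2m_tc},\ \frac{b'}{m_sb}\Big\}
\Big(2\,\KL+\ln\frac1\delta\Big).
\]
This implies~\eqref{eq:old2} term by term.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:main} with $\beta=\beta_\infty$ and $M$ equal to the
displayed maximum. Then $u\le1-\exp(-b)$ and $v\le1-\exp(-c)$, so
$\beta\psi(u)\le b'$ and $\psi(v)\le c'$. Conclude by Theorem~\ref{th:mult} with
$q=\infty$.
\end{proof}

\paragraph{On the number of labels.}
For any finite label set, two voters disagree whenever one of them errs alone.
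So~\eqref{eq:dec} still holds with ``$\le$''. This is the only direction used in
Theorem~\ref{th:mult}, and Theorem~\ref{th:main} does not use~\eqref{eq:dec}.
Theorems~\ref{th:mult} and~\ref{th:second} thus hold unchanged for multiclass
classification.

\subsection{Comparison of the Proofs}

The table counts the steps that lead from the population bounds
to~\eqref{eq:old1} and~\eqref{eq:old2}.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & Germain et al.~\cite{ghlm} & Here\\
\midrule
Distinct PAC-Bayesian inequalities derived & 5 & 1\\
Union bounds & 3 & 0\\
Signed losses rescaled to $[0,1]$ & 2 & 0\\
Source examples paired with target examples & yes & no\\
Reduction of bounded losses to Bernoulli ones~\cite{maurer} & yes & no\\
\bottomrule
\end{tabular}
\end{center}

The five inequalities in~\cite{ghlm} concern $\R_\cS$, $\dd_\cT$, $\ee_\cS$,
$\dd_\cS-\dd_\cT$ and $\dd_\cT-\dd_\cS$. They are instances of a general theorem
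for bounded losses (their Theorem~6), which we do not need. Known techniques
would shorten the proof of that theorem and remove the union
bounds~\cite{catoni,esi}. They would still leave two separate analyses, one of
them involving the source risk and a signed difference. The
cancellation~\eqref{eq:cancel} removes that analysis, at the price of the
convexity computation in Theorem~\ref{th:first}.

For the population bounds alone, the gain is small. The proof of
Theorem~\ref{th:add} is the original computation in a different order. The proof
of Theorem~\ref{th:mult} avoids a second use of~\eqref{eq:dec} on the target
conditioned to lie outside $U$, but its Jensen step amounts to H\"older's
inequality for an indicator. Any proof must establish that much: for a single
voter with error set $A$ and $\eta=0$, the theorem reads
$\cT(A)\le\beta_q\,\cS(A)^{1-1/q}$.

\section{Conclusion and Future Work}\label{sec:concl}

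The guarantees behind \textsc{pbda} and \textsc{dalc} follow from one estimate
of $\frac12\dd_\cT+\beta\,\ee_\cS$, taken at two values of $\beta$. They differ
in how the unobserved target joint error is compared with the source one.
Theorem~\ref{th:main} allows unequal sample sizes in both cases, and its
right-hand side contains no absolute value. We have not tested whether
minimizing it directly improves the learned classifiers.

\appendix
\section{Standard Tools}\label{app:tools}

Besides exchanging integrals of nonnegative functions, the proofs use the
following facts.
\begin{itemize}
\item \emph{Markov's inequality.} If $Z\ge0$ and $\mathbf{E}Z\le1$, then
$\Pr(Z>1/\delta)\le\delta$.
\item \emph{Jensen's inequality.} If $g$ is convex and $Z$ is integrable, then
$g(\mathbf{E}Z)\le\mathbf{E}\,g(Z)$. In particular, a harmonic mean is at most
the corresponding arithmetic mean.
\item \emph{Binomial generating function.} If $N$ is binomial with parameters
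$m$ and $p$, then $\mathbf{E}(1-u)^N=(1-up)^m$, since each trial contributes an
independent factor of mean $1-up$.
\end{itemize}

\end{document}
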